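# THE IMPLICIT STEP OF DUAL IMPLICIT ACCELERATED GRADIENT DESCENT CAN BE EXPONENTIALLY HARD IN NON-EUCLIDEAN SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Routray and Deshpande [11] prove an $\mathcal O(1/k^2)$ rate for a conceptual method for $L$-smooth, $\sigma$-strongly-convex–concave problems in an arbitrary norm. They leave open whether its implicit step can be computed efficiently. We show that in general it cannot, by any randomised first-order routine, once $L/\sigma$ exceeds an absolute constant. Fix $L,\sigma$ and any proximal parameter $\beta\ge L$, and let the primal space be Euclidean. On the $n$-simplex with the $\ell_1$ norm, one step of accuracy $\epsilon$ costs $n^{\tilde\Theta(1/\epsilon)}$ oracle calls, for small $\epsilon$ and $n\ge(L^2/(\sigma\epsilon))^2$. On $\ell_p$ balls with $p>2$ it costs $e^{\Omega(n)}$ calls at an accuracy independent of $n$. The same holds for $p=2$ when $\beta$ is below a small multiple of $L^2/\sigma$. Hard steps occur in actual runs: with the parameters of [11], completing $K$ iterations on a simplex can require $\exp(\Omega(K^2/\log K))$ calls.

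## 1 Motivation

Dual Implicit Accelerated Gradient (DIAG) [13] asks in each iteration for a pair $(x,y)$ with two properties. The point $x$ minimises $g(\cdot,y)$, and $y$ is a gradient step for $g(x,\cdot)$ from a given point $w$. In Euclidean space with $\beta=2L^2/\sigma$, alternating between these requirements is a contraction. Routray and Deshpande [11] extend the outer analysis to every norm, but cannot prove the contraction [11, Section 7, item 2].

One might expect a better inner solver to close this gap, since the underlying problem is convex–concave. However, $x$ responds to $g$ at $y$, while $y$ responds to a linearisation of $g$ at $w$. The two players of the step therefore have different objectives. We show that this mismatch can encode a Brouwer fixed-point problem.

## 2 Prior work

Thekumparampil et al. [13] introduced the step, following the derivation of Mirror-Prox [10], and solved it at a linear rate. Their choice of $\beta$ gives a suboptimal dependence on the condition number, and optimal Euclidean methods such as [8] use other subproblems. The general-norm method G-DIAG of [11] takes $\beta=L$, and its authors suggest relative smoothness as a route to the missing contraction. We know of no earlier lower bound for this step.

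Hirsch et al. [6] proved exponential query bounds for Brouwer fixed points by hiding a path in a tube. Babichenko [1] treated randomised algorithms, and Rubinstein [12] obtained constant accuracy in the Euclidean norm. A recent Euclidean construction appears in [5, Appendix A]. Bernasconi et al. [3] use a smooth Brouwer problem to prove an exponential bound for *nonconvex–nonconcave* min-max optimisation.

Our Lemma 1 is a version of the tube construction with dimension-free second derivatives, hidden by the random-chain argument of [14]. The new part is its embedding into a *convex–concave* function. Our upper bound combines sparse sampling, as in [9], with the dimension reduction of Cohen et al. [4].

## 3 Contributions

Throughout, the primal space is Euclidean and $\beta\ge L$. The lower bounds assume that $L/\sigma$ and the dimension exceed an absolute constant.

(1) We prove the lower bounds of Table 1 for every inner solver (Theorem 1). Thus, among the $\ell_p$ norms, increasing $\beta$ makes the step tractable exactly when $1<p\le2$. For $p=2$, the value of $\beta$ in [13] is the smallest tractable one up to a constant factor.

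(2) We show that G-DIAG meets such steps from its natural starting point (Theorem 2). On large simplices, with tolerances fixed in advance and $\mathrm{poly}(n)$ calls, the error bound of [11] certifies no rate better than $1/K$ (Corollary 2.1).

(3) For fixed $L/\sigma$, we match the simplex bound up to a factor $\log(1/\epsilon)$ in the exponent (Theorem 3).

(4) We show that the Bregman version of the step under relative smoothness is also exponentially hard, for a reference function depending on $\beta$ (Theorem 4).

| Dual geometry | Proximal parameter | Calls for one step |
|---|---|---|
| $\ell_p$, $1<p\le2$ | $\beta\ge\frac{2L^2}{(p-1)\sigma}$ | $\mathrm{polylog}(1/\epsilon)$ ([13], Proposition 1) |
| $\ell_2$ ball | $L\le\beta\le cL^2/\sigma$ | $e^{\Omega(n)}$ |
| $\ell_p$ ball, $2<p\le\infty$ | any $\beta\ge L$ | $e^{\Omega(n)}$ |
| $\ell_1$ simplex, $n\ge(L^2/(\sigma\epsilon))^2$ | any $\beta\ge L$ | $n^{\tilde\Theta(1/\epsilon)}$ |

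Table 1: Cost of the implicit step for fixed $L,\sigma,\beta,p$, with $\epsilon$ below a threshold independent of $n$.

## 4 Problem Formulation

Let $\mathcal X=\mathbb R^d$ have the Euclidean norm $|\cdot|$. Let $\mathcal Y$ be a compact convex subset of a finite-dimensional normed space $(E,\|\cdot\|)$. Both lie in the normed space $\mathbb R^d\oplus_2E$, so this is a special case of the setting of [11]. We assume:

(A1) Each of $\nabla_xg,\nabla_yg$ changes by at most $L(|x-x'|+\|y-y'\|)$, in its dual norm, between $(x,y)$ and $(x',y')$.

(A2) $g$ is $\sigma$-strongly convex in $x$ and concave in $y$.

Write $\kappa=L/\sigma$ and $h(y)=\min_xg(x,y)$, and let $x^*(y)$ be the minimiser. By [11, Lemma 1 and its proof], $x^*$ is $\kappa$-Lipschitz and $h$ is $L(1+\kappa)$-smooth.

**Definition 1.** A pair $(x,y)\in\mathcal X\times\mathcal Y$ is an *$\epsilon$-step at $w$* if $g(x,y)\le h(y)+\epsilon$ and $y$ maximises
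$$y'\mapsto\langle\nabla_yg(x,w),y'-w\rangle-\tfrac\beta2\|y'-w\|^2\tag{1}$$
over $\mathcal Y$ to within $\epsilon$. We call the two errors the *$x$-error* and the *$y$-error*.

Let $\psi$ be $\mu_\psi$-strongly convex, with Bregman divergence $D_\psi$. G-DIAG starts from $z_0=y_0$ and repeats the following for $j=0,1,\dots$

1. Set $w_j=(1-\tau_j)y_j+\tau_jz_j$, where $\tau_j=2/(j+2)$.
2. Find a step $(x_{j+1},y_{j+1})$ at $w_j$ with $x$-error at most $\epsilon^{(j+1)}$ and $y$-error zero.
3. Let $z_{j+1}$ maximise $\frac{(j+1)\mu_\psi}{2\beta}\langle\nabla_yg(x_{j+1},w_j),z\rangle-D_\psi(z\|z_j)$ over $\mathcal Y$.

Put $\Omega=\max_{y\in\mathcal Y}D_\psi(y\|y_0)$. By [11, (47)], the primal-dual gap after $K$ iterations is at most
$$\frac1{K(K+1)}\Big(\frac{4\beta\Omega}{\mu_\psi}+\sum_{k=1}^Kk(k+1)\epsilon^{(k)}\Big).\tag{2}$$

An oracle call returns $g$ and $\nabla g$ at one point. A task *needs $N$ calls* if, for some $d$, every randomised algorithm that succeeds with probability at least $1/2$ on every admissible $g$ makes at least $N$ calls in the worst case. Our instances have $d\le\dim E$. Allowing a positive $y$-error only strengthens the lower bounds.

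The letters $c,C$ denote sufficiently small and sufficiently large positive absolute constants. Constants with subscripts are fixed once chosen.

## 5 Preliminaries

### 5.1 When the step is a contraction

The Euclidean argument of [13] extends as follows.

**Proposition 1.** *Suppose $\frac12\|\cdot\|^2$ is $\mu$-strongly convex with respect to $\|\cdot\|$, and let $\Gamma(x)$ maximise (1). Then $\Gamma\circ x^*$ is $L^2/(\sigma\beta\mu)$-Lipschitz.*

*Proof.* For $y_i=\Gamma(x_i)$,
$$\beta\mu\|y_1-y_2\|^2\overset{(a)}\le\langle\nabla_yg(x_1,w)-\nabla_yg(x_2,w),y_1-y_2\rangle\overset{(b)}\le L|x_1-x_2|\,\|y_1-y_2\|,$$
where (a) adds the strong concavity inequalities at the two maximisers and (b) is (A1). Now use that $x^*$ is $\kappa$-Lipschitz. □

For $\ell_p$ with $1<p\le2$ we have $\mu=p-1$ [2]. If $\beta\ge2L^2/(\sigma\mu)$, iterating this map with gradient descent for $x^*$ gives the first row of Table 1.

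### 5.2 A smooth map with a hidden fixed point

**Lemma 1.** *There are absolute constants $\delta\in(0,1)$, $B\ge1$ and $m_0$ with the following property. For $m\ge m_0$ there is a random smooth map $\Phi:\mathbb R^m\to\mathbb R^m$ with $|\Phi|,\|D\Phi\|,\|D^2\Phi\|\le B$, such that any algorithm making at most $e^{m/500}$ calls to $(\Phi,D\Phi)$ finds a $\delta$-fixed point, meaning $|\Phi(\xi)-\xi|\le\delta$, with probability less than $1/2$.*

*Proof.* **The curve.** Call unit vectors $v_1,\dots,v_N$, $N\ge3$, *spread* if $|\langle v_i,v_j\rangle|\le1/10$ for $i\ne j$. A combination of at most four of them satisfies
$$\Big|\sum c_iv_i\Big|^2\ge\tfrac12\sum c_i^2.\tag{3}$$
Put $P(s)=sv_1$ for $s\le1$, and interpolate $P(i)=v_i$ linearly on $[1,N]$.

For $s<s'$, some coefficient of $P(s')-P(s)$ has absolute value at least $\min\{1,s'-s\}/3$. This is clear on a single edge. Otherwise let $s<j<s'\le j+1$ with $j\ge1$.

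- If $j=1$, the coefficients of $v_1,v_2$ are $2-s'-s$ and $s'-1$. The first plus twice the second equals $s'-s$.
- If $j\ge2$ and $s\ge j-1$, the coefficients of $v_{j-1},v_{j+1}$ are $s-j$ and $s'-j$.
- If $j\ge2$ and $s<j-1$, the coefficients of $v_j,v_{j+1}$ sum to $1$.

By (3), $|P(s')-P(s)|\ge\min\{1,s'-s\}/5$. In particular, convex combinations of two consecutive edge directions have norm at least $1/5$.

Let $\gamma$, defined for $s<N-1/2$, be the convolution of $P$ with a fixed smooth even probability density supported in $[-1/200,1/200]$. Then $|\gamma-P|\le1/100$, and $\gamma(s)=sv_1$ for $s\le3/4$. The derivatives $\gamma'',\gamma'''$ are bounded by absolute constants, and
$$\tfrac15\le|\gamma'|\le2,\qquad|\gamma(s')-\gamma(s)|\ge\tfrac1{15}\min\{1,|s'-s|\}.\tag{4}$$
Indeed, for $|s'-s|\le1/2$ the difference quotient is a convex combination of two consecutive edge directions. For larger separations, use $|\gamma-P|\le1/100$.

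**The tube.** For a small absolute constant $\eta>0$, let
$$U=\{\gamma(s)-\nu:\ s<N-\tfrac12,\ \nu\perp\gamma'(s),\ |\nu|<5\eta\}.$$
By (4), two representations of $\xi\in U$ have parameters within $150\eta$ of each other. Between them, the function $\langle\gamma-\xi,\gamma'\rangle$ has derivative $|\gamma'|^2+\langle\gamma-\xi,\gamma''\rangle\ge1/50$. So the representation is unique. By the implicit function theorem, $U$ is open and $s(\xi)$ is smooth, with
$$\nabla s=\gamma'/(|\gamma'|^2+\langle\nu,\gamma''\rangle).$$
Its first two derivatives are therefore bounded by absolute constants.

**The map.** Choose smooth functions with transitions of fixed shape:

- $\theta$ takes values in $[0,1]$, equals $1$ on $[-1,N-2]$, and vanishes outside $[-2,N-1]$.
- $\chi$ takes values in $[0,1]$, vanishes on $[0,2\eta]$, and equals $1$ on $[3\eta,\infty)$.
- $\alpha$ equals $100$ on $[0,\eta]$ and $-100$ on $[2\eta,3\eta]$, is nonpositive on $[3\eta,4\eta]$, and vanishes afterwards.

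Set $\Phi=0$ outside $U$, and on $U$ set
$$\Phi(\xi)=\theta(s)\big[(1-\chi(|\nu|))\gamma(s)+\alpha(|\nu|)\gamma'(s)\big].$$
Its support is a compact subset of $U$, and $\chi,\alpha$ are constant near $0$. Hence $\Phi$ is smooth and satisfies the stated bounds for an absolute $B$.

We claim that $F=\Phi(\xi)-\xi$ has $|F|\ge\eta$ unless $\xi\in U$ and $s>N-2$. Outside $U$ we have $|F|=|\xi|\ge5\eta$, because $U$ contains the open ball of that radius about $0$.

If $s\le1/2$, then $F$ is $\nu$ plus a multiple of $v_1\perp\nu$. So $|F|\ge|\nu|$, and when $|\nu|\le\eta$ the multiple is $100\theta-(1-\theta)s\ge1$.

If $1/2\le s\le N-2$, then $F=\nu-\chi\gamma+\alpha\gamma'$, and there are three cases.

- If $|\nu|\le2\eta$, then $|F|^2=|\nu|^2+\alpha^2|\gamma'|^2\ge\eta^2$.
- If $2\eta\le|\nu|\le3\eta$, then $\langle F,\gamma'\rangle\le2-100/25=-2$, so $|F|\ge1$.
- If $|\nu|\ge3\eta$, then $F=\nu-(\gamma+|\alpha|\gamma')$. The bracket combines at most three $v_i$, with coefficient sum at least $1/2$. By (3), $|F|\ge1/5-5\eta\ge\eta$.

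This proves the claim. Put $\delta=\eta/2$.

**Hiding the curve.** Say that $\xi$ *sees* $i$ if $|\xi|\le2$ and $\langle\xi,v_i\rangle\ge1/4$. A point of $U$ with $s\ge1$ sees an integer nearest to $s$. Thus every $\delta$-fixed point sees some $i\ge N-2$.

Let $\Phi_J$ be the map built from $v_1,\dots,v_J$ alone. The difference $\Phi_N-\Phi_J$ is supported in the compact part of $U$ where $J-2\le s\le N-1$ and $|\nu|\le4\eta$. So the two maps agree near any point that sees no $i\ge J-2$.

Let $T=\lfloor e^{m/500}\rfloor$ and $N=3T+3$. Draw the $v_i$ independently and uniformly from $\{\pm m^{-1/2}\}^m$, using the zero map whenever the vectors involved are not spread. Regard the output as query $T+1$.

Consider the simulated run in which query $j$ is answered by $\Phi_{3j}$. In this run, query $j$ is independent of the $v_i$ with $i\ge3j-2$. By Hoeffding's inequality, it sees a given such $i$ with probability at most $e^{-m/128}$. A given pair of vectors violates spreadness with probability at most $2e^{-m/200}$. For large $m$, the union of these events has probability less than $1/2$. Outside it, the simulated run coincides with the run on $\Phi_N$, and the output sees no $i\ge N-2$. □

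## 6 Proposed construction

### 6.1 Embedding the map in a convex–concave function

We place the displacement $\Phi(\xi)-\xi$ in the $y$-gradient at $w$. If (1) is nearly flat at its maximum, a small displacement moves $y$ far in the direction of that displacement. The best response $\xi$ follows $y$. But at large $\xi$ the displacement points back towards the origin. A consistent pair must therefore have almost no displacement.

The construction takes the following data:

- a dimension $m\ge m_0$;
- affine maps $t:E\to\mathbb R$ and $u:E\to\mathbb R^m$, whose linear parts $a$ and $M$ have norm at most $1$;
- a functional $q_0\in E^*$, and numbers $\rho>0$ and $S\ge3\rho$.

With the constant $C_1$ chosen below, put
$$\epsilon=\tfrac12\delta\sigma\rho^2,\qquad r=C_1\rho/\kappa,\qquad q=q_0+\tfrac{LS}4a.\tag{5}$$

**Lemma 2.** *There is an absolute $C_1\ge4$ such that the following holds for $\kappa\ge C_1$. Each $\Phi$ from Lemma 1 determines a function $g$ on $\mathbb R^m\times E$ and a map $f:\mathbb R^m\to\mathbb R^m$ with $|f|\le L\rho$, such that:*

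*(i) $g$ satisfies (A1) and (A2), and one call to $g$ can be answered with one call to $(\Phi,D\Phi)$.*

*(ii) Suppose $u(y)=0$. Then $\nabla_yg(x,y)$ equals $q+M^\top f(x)$ if $t(y)=0$, and equals $q_0$ if $t(y)\ge S$.*

*(iii) The point $x/\rho$ is a $\delta$-fixed point of $\Phi$ whenever*
$$2\rho\le t(y)\le S-\rho,\qquad g(x,y)\le h(y)+\epsilon,\qquad\langle f(x),u(y)\rangle\ge r|f(x)|-2\epsilon.\tag{6}$$

*Proof.* Put $A=B+2$ and $\operatorname{sat}(v)=v/\sqrt{1+|v|^2}$. Fix the following smooth functions:

- $\lambda$ is convex, vanishes on $(-\infty,-1]$, and has derivative $1$ on $[0,\infty)$.
- $\omega$ is nondecreasing, vanishes on $(-\infty,1]$, and equals $A^2+1$ on $[2,\infty)$.
- $\zeta$ is nonincreasing, equals $1$ on $(-\infty,0]$, and vanishes on $[1,\infty)$.

Let $\pi(\xi)=\zeta(|\xi|-A-2)\,\xi$, and define
$$W(\xi,s)=\lambda(|\xi|^2-\omega(s)),\qquad Z(\xi,s,v)=\big\langle\operatorname{sat}(v),\ \zeta(s)\Phi(\xi)-\zeta(s+1-S/\rho)\pi(\xi)\big\rangle.$$
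Both Hessians are bounded in operator norm by an absolute constant $C_0\ge A+B+3$. For $W$, this uses that the terms containing $\lambda''$ vanish when $|\xi|^2\ge A^2+1$.

Set $b=L/(16C_0^2)$, $C_1=48AC_0^2$ and $H=b(C_0W+Z)$. Then $\|\nabla^2H\|\le L/8$ and $r=3A\sigma\rho/b\le\rho$. With $t=t(y)$ and $u=u(y)$, define
$$g(x,y)=\frac\sigma2|x|^2+\rho^2H\Big(\frac x\rho,\frac t\rho,\frac u\rho\Big)-\frac L8\big((S-t)_+^2+|u|^2\big)+\langle q_0,y\rangle.\tag{7}$$

(i) Where $|\xi|^2\ge\omega(s)$ we have $\nabla_\xi^2W=2I$, so $\nabla_\xi^2H\succeq0$. Elsewhere $s>1$ and $|\xi|<A+1$, so $Z$ is locally linear in $\xi$, while $W$ is convex in $\xi$. Hence $g$ is $\sigma$-strongly convex in $x$.

For $t<S$, the third term of (7) has Hessian $-\frac L4I$ in $(t,u)$, which dominates the second term. For $t\ge S$, the second term does not depend on $(t,u)$. Since $g$ is $C^1$, it is concave in $y$.

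The map $y\mapsto(t,u)$ is $\sqrt2$-Lipschitz. So the increments of $\nabla_xg$ and $\nabla_yg$ are at most
$$(\sigma+\tfrac L8)|\Delta x|+\tfrac{\sqrt2L}8\|\Delta y\|\qquad\text{and}\qquad\tfrac{\sqrt2L}8|\Delta x|+\tfrac{3L}4\|\Delta y\|.$$
This gives (A1). Formula (7) uses $\Phi$ only at $x/\rho$.

(ii) Put $f(x)=b\rho(\Phi-\pi)(x/\rho)$, so that $|f|\le b\rho C_0\le L\rho$. Differentiate (7), using $\operatorname{sat}(0)=0$ and $D\operatorname{sat}(0)=I$.

(iii) Put $\xi=x/\rho$ and $\bar v=\operatorname{sat}(u(y)/\rho)$. In the given range of $t$, the function $g(\rho\xi',y)/\rho^2$ equals, up to a constant,
$$\tfrac\sigma2|\xi'|^2+bC_0\lambda(|\xi'|^2-A^2-1)-b\langle\bar v,\pi(\xi')\rangle.$$
This is invariant under orthogonal maps fixing $\bar v$, so its unique minimiser $\xi^*$ is a multiple of $\bar v$. Along the ray through $\bar v$, its derivative is $\sigma|\xi'|-b|\bar v|$ for $|\xi'|\le A$, and is positive at $|\xi'|=A+1$. The multiple is therefore nonnegative, and
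$$\min\{A,\ b|\bar v|/\sigma\}\le|\xi^*|\le A+1.\tag{8}$$
Strong convexity gives $|\xi-\xi^*|^2\le2\epsilon/(\sigma\rho^2)\le1$. Thus $\pi(\xi)=\xi$, and $f(x)=b\rho F$ with $F=\Phi(\xi)-\xi$.

Suppose $|F|>\delta$. Then (6) gives
$$\langle F/|F|,\ u(y)\rangle\ge r-\sigma\rho/b\ge2A\sigma\rho/b.$$
Since $2A\sigma/b\le1$, it follows that $|\bar v|\ge A\sigma/b$. By (8), $|\xi^*|\ge A$. Hence
$$0\overset{(a)}<\langle F,\xi^*\rangle\overset{(b)}\le(B+1)|\xi^*|-|\xi^*|^2<0,$$
where (a) holds because $\xi^*$ is a positive multiple of $u(y)$, and (b) uses $|\Phi|\le B$ and $|\xi-\xi^*|\le1$. This is a contradiction. □

### 6.2 Flat points

For $w\in\mathcal Y$, put $Q(y)=\langle q,y-w\rangle-\frac\beta2\|y-w\|^2$ and $Q^*=\max_{\mathcal Y}Q$.

**Definition 2.** The point $w$ is *flat* if $t(w)=0$, $u(w)=0$, and the following hold.

(F1) For every unit $e\in\mathbb R^m$, some $y\in\mathcal Y$ has $Q(y)\ge Q^*-\epsilon$ and $\langle e,u(y)\rangle\ge r$.

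(F2) For every $f\in\mathbb R^m$ with $|f|\le L\rho$, each $\epsilon$-maximiser of $Q+\langle f,u\rangle$ on $\mathcal Y$ has $2\rho\le t\le S-\rho$.

**Lemma 3.** *If $w$ is flat and $(x,y)$ is an $\epsilon$-step at $w$ for (7), then $x/\rho$ is a $\delta$-fixed point of $\Phi$.*

*Proof.* By Lemma 2(ii), $y$ is an $\epsilon$-maximiser of $Q+\langle f(x),u\rangle$. So (F2) gives the first condition of (6), and Definition 1 gives the second. Apply (F1) in the direction of $f(x)$ to get
$$Q^*+\langle f(x),u(y)\rangle\ge Q(y)+\langle f(x),u(y)\rangle\ge Q^*+r|f(x)|-2\epsilon.$$
This is the third condition. □

The next two lemmas use a step length $R$, and assume
$$\kappa,n\ge C,\qquad\beta\ge L,\qquad50\rho\le R\le\min\{\tfrac1{20},\tfrac S4\}.\tag{9}$$
In particular $\epsilon\le\beta R^2/5000$. To prove (F2), it suffices to find $\Delta\ge|t|$ with
$$4Rt+0.08R\Delta-2\Delta^2\ge1.9R^2.\tag{10}$$
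Indeed, $2R\Delta\le R^2+\Delta^2$ then gives $4Rt-1.96t^2\ge1.86R^2$, which forces $R/2\le t\le2R$.

Define
$$\mathcal M(n,\Lambda)=\min\{n,\Lambda\}\log(2+n/\Lambda).$$
This is at least $\frac12\Lambda\log n$ when $n\ge\Lambda^2$. Multiplying $\Lambda$ by a constant changes it by at most a constant factor.

For the simplex we take $n$ divisible by $3$ and split the coordinates into equal blocks $I_0,I_1,I_2$. We write $y(I)$ for the mass of $y$ on $I$.

**Lemma 4.** *Assume (9). Let $\mathcal Y$ be the simplex in $\ell_1^n$ and $a=\mathbf 1_{I_0}$. Suppose that, up to adding a constant vector, $q$ takes the values $4\beta R,\,2G,\,0$ on the three blocks, where $0\le G\le\beta R/50$. There is a linear map $u=M$ of norm at most $1$, vanishing on vectors that are constant on $I_0$, with*
$$m\ge\max\{m_0,\ c\,\mathcal M(n,L^2R^2/(\sigma\epsilon))\},$$
*for which every $w\in\mathcal Y$ with $t(w)=0$, $Mw=0$ and $w(I_2)\ge1/20$ is flat.*

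*Proof.* Put $\Lambda=L^2R^2/(\sigma\epsilon)$ and
$$J=\Big\lfloor\min\Big\{\frac{R^2}{4r^2},\frac n{30}\Big\}\Big\rfloor,\qquad l=\Big\lfloor\log_5\frac n{6J}\Big\rfloor,\qquad m=Jl.$$
By (5), $R^2/(4r^2)=\delta\Lambda/(8C_1^2)$. By (9), $J\ge m_0$. Also $n/(6J)\ge\max\{5,n/\Lambda\}$. These facts give the bound on $m$.

Split $\mathbb R^m$ into $J$ orthogonal copies of $\mathbb R^l$. The unit sphere of each has a symmetric $1/2$-net with at most $2\cdot5^l$ points. Use these at most $n/3$ vectors as columns $M_i$ with $i\in I_0$, and set all other columns to zero. The columns have norm at most $1$ and sum to zero. A unit vector $e$ has a component of norm at least $J^{-1/2}$ in some copy, so
$$\max_{i\in I_0}\langle e,M_i\rangle\ge\frac1{2\sqrt J}\ge\frac rR.$$

Let $\Delta=\|y-w\|_1/2$, so that $\Delta\ge|t|$. Then $Q(y)\le4\beta R\Delta-2\beta\Delta^2\le2\beta R^2$. Equality holds when mass $R$ is moved from $I_2$ to one coordinate $i\in I_0$, and then $u(y)=RM_i$. This proves (F1). It also shows that $\max(Q+\langle f,u\rangle)\ge2\beta R^2$. On the other hand,
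$$Q(y)+\langle f,u(y)\rangle\le4\beta Rt+2G\Delta+2L\rho\Delta-2\beta\Delta^2.$$
Hence every $\epsilon$-maximiser satisfies (10). □

**Lemma 5.** *Assume (9). Let $\mathcal Y$ be the unit ball of $\ell_p^n$, $2\le p\le\infty$. Let $a$ be the first coordinate vector and $q=\beta Ra$. If $p<\infty$, suppose that*
$$(\beta\sigma/L^2)(\rho/R)^{p-2}\le c.\tag{11}$$
*There is a linear map $u=M$ of norm at most $1$, with $Ma=0$ and $m=\lfloor(n-1)/2\rfloor$, for which any multiple $w$ of $a$ with $\|w\|_p\le1/2$ and $t(w)=0$ is flat.*

*Proof.* Put $N=n-1$. Kashin's theorem [7] gives a Euclidean isometry $V:\mathbb R^m\to\mathbb R^N$ with $\|Ve\|_1\ge c_0\sqrt N|e|$ for an absolute $c_0>0$. Let $p'$ be the dual exponent of $p$, and let $M$ act as $N^{1/2-1/p'}V^\top$ on the last $N$ coordinates. Hölder's inequality gives
$$c_0|e|\le\|M^\top e\|_{p'}\le|e|.$$
So for each unit $e$ there is $z$, supported on those coordinates, with $\langle e,Mz\rangle=r$ and $\|z\|_p\le r/c_0\le\rho$.

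We have $Q^*=\beta R^2/2$, attained at $w+Ra$. At the feasible point $w+Ra+z$, the loss in $Q$ is zero if $p=\infty$. Otherwise it is
$$\frac\beta2\big((R^p+\|z\|_p^p)^{2/p}-R^2\big)\overset{(a)}\le\frac{\beta r^2}{2c_0^2}\Big(\frac\rho R\Big)^{p-2}\overset{(b)}\le\epsilon,$$
where (a) uses $(1+s)^{2/p}\le1+s$, and (b) follows from (5) and (11). This proves (F1).

With $\Delta=\|y-w\|_p$, every $\epsilon$-maximiser in (F2) satisfies $\beta Rt+L\rho\Delta-\beta\Delta^2/2\ge\beta R^2/2-\epsilon$. This implies (10). □

## 7 Complexity of the implicit step

### 7.1 A single step

**Theorem 1.** *Let $\kappa,n\ge C$ and $\beta\ge L$.*

*(a) On the simplex in $\ell_1^n$, with $3\mid n$ and $\epsilon\le c\sigma$, an $\epsilon$-step at the uniform distribution needs $\exp\big(c\,\mathcal M(n,L^2/(\sigma\epsilon))\big)$ calls. For $n\ge(L^2/(\sigma\epsilon))^2$ this is $n^{\Omega(L^2/(\sigma\epsilon))}$.*

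*(b) On the Euclidean unit ball, with $\beta\le cL^2/\sigma$ and $\epsilon\le c\sigma$, an $\epsilon$-step at $0$ needs $e^{cn}$ calls.*

*(c) For $2<p\le\infty$ there is $\epsilon>0$, depending only on $p,L,\sigma,\beta$, such that an $\epsilon$-step at $0$ on the unit ball of $\ell_p^n$ needs $e^{cn}$ calls.*

*Proof.* Take $R=1/20$, $S=1$ and $t(y)=\langle a,y-w\rangle$. Determine $\rho$ from $\epsilon$ by (5). Then $\epsilon\le c\sigma$ gives (9). Choose $q_0$ so that $q$ is as in Lemma 4 with $G=0$, or as in Lemma 5. Condition (11) is the hypothesis on $\beta$ in (b), and it holds for small $\epsilon$ in (c). Thus $w$ is flat.

By Lemmas 2(i) and 3, an algorithm for the step finds a $\delta$-fixed point of $\Phi$ with the same number of calls. Lemma 1 completes the proof. □

### 7.2 A run of G-DIAG

The early tolerances in [11] are loose, so Theorem 1 alone does not show that the algorithm is slow. We now steer it to a flat point at a chosen iteration.

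**Theorem 2.** *Let $\kappa,n\ge C$, $\beta\ge L$, $k\ge C\beta/L$ and $\epsilon\le c\sigma L^2/(\beta k)^2$. Consider the task of completing $k+1$ iterations of G-DIAG with $\epsilon^{(k+1)}\le\epsilon$ and arbitrary earlier tolerances.*

*(a) On the simplex in $\ell_1^n$, with $3\mid n$, negative entropy $\psi$ and uniform $y_0$, it needs*
$$\exp\Big(c\,\mathcal M\Big(n,\frac{L^4}{\sigma\beta^2k^2\epsilon}\Big)\Big)\ \text{calls}.$$

*(b) On the Euclidean unit ball, with $\psi=\frac12|\cdot|^2$, $y_0=0$ and $\beta\le cL^2/\sigma$, it needs $e^{cn}$ calls.*

*Proof.* In both cases $\mu_\psi=1$. Put $S=1/(100k)$ and determine $\rho$ by (5). We first describe the run in which the gradients at $w_0,\dots,w_{k-1}$ all equal a constant $q_0$.

(a) Take $q_0=G(\mathbf 1_{I_1}-\mathbf 1_{I_2})$ with $G=4\beta/(k(k+1))$. For $j\le k$, the vector $z_j$ is constant on each block, with block masses
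$$\frac{(1,e^{s_j},e^{-s_j})}{1+2\cosh s_j},\qquad s_j=\frac{j(j+1)}{k(k+1)}.$$
In particular $z_j(I_2)\ge1/12$.

Provided $I_2$ holds enough mass, every maximiser of (1) moves mass $G/(2\beta)$ from $I_2$ to $I_1$ and leaves $I_0$ unchanged. By induction,
$$w_j(I_2)\ge\tfrac1{12}-\tfrac{jG}{2\beta}\ge\tfrac1{20}\qquad(j\le k),$$
so the proviso holds. However ties are broken, $w_j$ is therefore constant on $I_0$, with mass
$$\nu_j=\sum_{i=0}^j\frac{2(i+1)}{(j+1)(j+2)}\,z_i(I_0).$$

Both $z_j(I_0)$ and $\nu_j$ decrease. Indices $i\le k/2$ carry weight at least $1/4$ in $\nu_{k-1}$. They have $s_i\le1/2$, and hence $z_i(I_0)-z_k(I_0)\ge0.06$. Thus
$$\nu_{k-1}-\nu_k=\tau_k\big(\nu_{k-1}-z_k(I_0)\big)\ge S.$$
Set $t(y)=y(I_0)-\nu_k$ and $4\beta R=LS/4+G$. Since $k\ge C\beta/L$, we have $G\le\beta R/50$, and $q$ has the form required by Lemma 4.

(b) Take $q_0=-Ga$ with $G=\beta/(k(k+1))$. Induction shows that the constraint is inactive and that, for $j\le k$,
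$$z_j=-\frac{j(j+1)}{4k(k+1)}a,\qquad w_j=-\frac{j(3j+13)}{24k(k+1)}a.$$
So $|w_k|\le1/2$, and $\langle a,w_j-w_k\rangle\ge1/(4k)\ge S$ for $j<k$. Set $t(y)=\langle a,y-w_k\rangle$ and $\beta R=LS/4-G$. Then $q$ has the form required by Lemma 5.

In both cases $LS/(16\beta)\le R\le LS/(4\beta)$, so the assumption on $\epsilon$ gives (9). Choose $u=M$ by the corresponding lemma. Then $w_k$ is flat, while $u(w_j)=0$ and $t(w_j)\ge S$ for all $j<k$. None of these data depends on the solver's choices.

Now run G-DIAG on (7). By Lemma 2(ii) and induction, the gradient at $w_j$ is indeed $q_0$ for $j<k$, whatever $x_{j+1}$ is. So every valid run has the form just described. By Lemma 3, $x_{k+1}/\rho$ is a $\delta$-fixed point, and Lemma 1 applies. □

**Corollary 2.1.** *Fix $L,\sigma$ with $\kappa\ge C$, and use the simplex setting of Theorem 2(a).*

*(a) Take the parameters of [11], namely $\beta=L$ and $\epsilon^{(k)}=L\Omega/(k^3(k+1))$. For large $K$ and $n=3K^2$, completing $K$ iterations needs $\exp(cK^2/\log K)$ calls.*

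*(b) Fix $\beta\ge L$ and $\alpha>0$. There is $c'>0$ such that the following holds for all large $n$ and $K$. If the tolerances are fixed in advance and $K$ iterations can be completed with $n^\alpha$ calls, then the bound (2) is at least $c'/K$.*

*Proof.* (a) Here $\Omega=\log n$. Apply Theorem 2 with $k=K-1$ and $\epsilon=\epsilon^{(K)}$. Its hypotheses hold for large $K$, and the second argument of $\mathcal M$ is at least $K^2/\log n$.

(b) With $c$ from Theorem 2, fix $\Lambda>\max\{2\alpha,\kappa^2\}/c$ and let $n\ge\Lambda^2$. Suppose that $\epsilon^{(k+1)}\le L^4/(\sigma\beta^2k^2\Lambda)$ for some $k$ with $C\beta/L\le k<K$. Then the run needs $n^{c\Lambda/2}>n^\alpha$ calls, a contradiction. So all but a bounded number of terms of the sum in (2) exceed $L^4/(\sigma\beta^2\Lambda)$. □

In part (a), the gap guaranteed by (2) is of order $L\log K/K^2$. The cost is therefore exponential in the reciprocal of the guaranteed gap.

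### 7.3 An upper bound on the simplex

**Theorem 3.** *Let $\mathcal Y$ be the simplex in $\ell_1^n$, $n\ge2$. Let $\epsilon\le L$ and $N=\lceil512\kappa^2L/\epsilon\rceil$. Given $w\in\mathcal Y$ and a point within distance $D_0$ of $x^*(w)$, a deterministic algorithm finds an $\epsilon$-step at $w$ with $n^{\mathcal O(N\log N)}\log(2+D_0)$ calls.*

*Proof.* **Sampling.** For $y\in\mathcal Y$, let $\hat y$ be the average of $N$ vertices drawn independently from the distribution $y$. It lies in a fixed set $\mathcal Y_N$ of at most $n^N$ points. Revealing the samples one at a time gives a martingale in $\mathcal Y$ from $y$ to $\hat y$, with increments of norm at most $2/N$. Hence every $L'$-smooth function $\phi$ satisfies
$$|\mathbb E\phi(\hat y)-\phi(y)|\le2L'/N.\tag{12}$$
It follows that
$$\tfrac\sigma2\mathbb E|x^*(y)-x^*(\hat y)|^2\overset{(a)}\le\mathbb E\big[g(x^*(y),\hat y)-h(\hat y)\big]\overset{(b)}\le h(y)-\mathbb Eh(\hat y)\overset{(c)}\le\frac{4\kappa L}N,$$
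where (a) is strong convexity, (b) is concavity in $y$, and (c) is (12).

For each $\hat y\in\mathcal Y_N$, compute $\hat x(\hat y)$ within $\kappa/\sqrt N$ of $x^*(\hat y)$. Gradient descent does this in $\mathcal O(\kappa\log(N(2+D_0)))$ calls per point. Every $x^*(y)$ is then within $\eta=4\kappa/\sqrt N$ of the set $\mathcal N$ of computed points.

**Dimension reduction.** The Johnson–Lindenstrauss lemma gives a map from $\mathcal N$ to $\mathbb R^D$, with $D=\mathcal O(N\log n)$, that multiplies all distances by factors in $[1,2]$. By Kirszbraun's theorem, it extends to a $2$-Lipschitz map $P:\mathbb R^d\to\mathbb R^D$, and its inverse extends to a $1$-Lipschitz map $P':\mathbb R^D\to\mathbb R^d$. Therefore $\tilde x(y)=P'(P(x^*(y)))$ is continuous and lies within $3\eta$ of $x^*(y)$.

Put $\eta'=\min\{\eta,\epsilon/(2L)\}$, so that $\eta/\eta'\le\sqrt N$. Take $\eta'$-nets of the balls of radius $2\eta$ about the points of $P(\mathcal N)$, and let $\mathcal S$ be their image under $P'$. This requires no further calls. Every $\tilde x(y)$ is within $\eta'$ of $\mathcal S$, and
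$$|\mathcal S|\le n^N(1+4\sqrt N)^D=n^{\mathcal O(N\log N)}.$$

**Existence.** By Kakutani's theorem, some $y^\circ$ maximises (1) for $x=\tilde x(y^\circ)$. Choose $x^\circ\in\mathcal S$ within $\eta'$ of $\tilde x(y^\circ)$. The pair $(x^\circ,y^\circ)$ has $y$-error at most $2L\eta'\le\epsilon$. Its $x$-error is at most $\frac L2(4\eta)^2\le\epsilon/4$.

**Search.** Query all points of $(\mathcal S\cup\mathcal N)\times(\mathcal Y_N\cup\{w\})$. The $y$-error is now known on $\mathcal S\times\mathcal Y$. So is the estimate $\mathbb E[g(x,\hat y)-g(\hat x(\hat y),\hat y)]$ of the $x$-error. By (12), this estimate is accurate to within
$$(2L+4\kappa L+\kappa^2L/2)/N\le\epsilon/4.$$
Output any pair with $y$-error at most $\epsilon$ and estimate at most $\epsilon/2$. The pair $(x^\circ,y^\circ)$ qualifies, and every qualifying pair is an $\epsilon$-step. □

The instances of Theorem 1 have $x^*(w)=0$, so they belong to this class with $D_0=0$.

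## 8 Conclusion

The conceptual rate of [11] cannot in general be turned into an efficient method by supplying a better routine for its implicit step. The obstruction is already present on the simplex, with a Euclidean primal space in which best responses are cheap.

Our bounds concern the step. The minimax problems themselves remain easy: on the simplex, Mirror-Prox [10] solves them with polynomially many calls after restricting $x$ to a ball containing all best responses. We do not rule out methods that change the subproblem or adapt the tolerance to the step length. The exponents in Theorems 1(a) and 3 differ by a factor of order $\kappa\log N$, and we have not determined the complexity for small $\kappa$.

## A The Bregman step under relative smoothness

The remedy suggested in [11] replaces $\frac12\|y'-w\|^2$ in (1) by $D_\psi(y'\|w)$ and measures smoothness relative to $\psi$. Call the resulting pair a *Bregman $\epsilon$-step*. If (A1) is kept, the proof of Proposition 1 gives a contraction for $\beta\mu_\psi>L^2/\sigma$. Suppose instead that we assume two-sided relative smoothness:

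(A1′) Both functions $L(\frac12|x|^2+\psi(y))\pm g(x,y)$ are convex on $\mathcal X\times\mathcal Y$.

**Theorem 4.** *Let $\kappa\ge C$ and $\beta\ge L$. There is $\epsilon>0$, depending only on $L,\sigma,\beta$, with the following property. For every $m\ge m_0$ there are a compact convex set $\mathcal Y\subset\mathbb R^{1+m}$ and a smooth function $\psi$, $\frac12$-strongly convex on $\mathcal Y$ in the Euclidean norm, such that under (A1′) and (A2) a Bregman $\epsilon$-step at $0$ needs $e^{m/500}$ calls.*

*Proof.* Write $y=(t,u)$ and let $\mathcal Y=[0,1]\times\{|u|\le\rho\}$. Take $g$ from (7), with $S=2$ and $q=(\beta/2,0)$, and take $\epsilon$ from (5).

Put $\Lambda=1+\beta/(\delta\sigma)$. Fix a smooth $\phi:\mathbb R\to[1,\Lambda]$ with $\phi(0)=\Lambda$ and $\phi=1$ on $[1/4,\infty)$. Define
$$\Theta(t,u)=(t,\phi(t)u),\qquad\psi=\tfrac12|\Theta|^2,\qquad\tilde g(x,y)=g(x,\Theta(y)).$$

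Let $P=\operatorname{diag}(1,\phi(t)I)\succeq I$ and $\bar P=\operatorname{diag}(I,P)$. On $\mathbb R^m\times\Theta(\mathcal Y)$ we have $|\nabla_ug|=\mathcal O(L\rho)$. The chain rule therefore gives
$$\nabla^2\psi=P^2+\mathcal O(\rho),\qquad\nabla^2\tilde g=\bar P\,\nabla^2g\,\bar P+\mathcal O(L\rho),$$
in operator norm, with constants depending only on $\phi$. By (7), $\|\nabla^2g\|\le3L/8$ and $\nabla_y^2g\preceq-\frac L8I$ for $t<S$. So for small $\rho$, independent of $m$, the function $\psi$ is $\frac12$-strongly convex on $\mathcal Y$, and $\tilde g$ satisfies (A1′) and (A2).

Since $D_\psi(y\|0)=\psi(y)$, the objective of the Bregman step for $\tilde g$ is
$$\tfrac\beta8-\tfrac\beta2(t-\tfrac12)^2+\Lambda\langle f(x),u\rangle-\tfrac\beta2\phi(t)^2|u|^2.$$
Let $(x,y)$ be a Bregman $\epsilon$-step. Comparison with the point $(1/2,0)$ gives $\frac\beta2(t-\frac12)^2\le\Lambda L\rho^2+\epsilon$. For small $\rho$ this implies $t\ge1/4\ge2\rho$, and so $\tilde g(\cdot,y)=g(\cdot,y)$.

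Next compare with $(1/2,re)$, where $e$ is a unit vector in the direction of $f(x)$. This point is feasible because $r\le\rho$. We obtain
$$\langle f(x),u\rangle\ge r|f(x)|-\frac{\beta\rho^2/2+\epsilon}\Lambda=r|f(x)|-\epsilon.$$
All conditions in (6) hold, so $x/\rho$ is a $\delta$-fixed point. Lemma 1 completes the proof. □
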